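# The genealogy of a single run certifies a particle filter in log-concave state space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A particle filter can miss nearly all of the posterior while its weights look perfect. We show that in log-concave models such a failure is exposed by the coefficient of variation, or by the entropy, of the weights summed over the descendants of each initial particle. Consider a run with $N$ particles and $T$ steps. We require the ancestral effective sample size to stay above a multiple of $\log^2N\,\log(8T/\delta)$ and to end above a multiple of $[\log N/(\varepsilon\log(1/\varepsilon))]^2\log(8/\delta)$. The probability that a run passes this test and yet errs by more than $\varepsilon$, on the likelihood or on a given bounded smoothing functional, is at most $\delta$. The constants are universal: they involve neither the dimension, nor the observations, nor any mixing or moment condition. The final threshold has optimal order. The result covers the bootstrap filter, the fully adapted filter and Gaussian proposals, including adaptively chosen ones.

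## 1. Introduction

The user of a particle filter has to decide, from its output, whether it has worked. The usual evidence is the coefficient of variation of the weights or, equivalently, the *effective sample size* (ESS) of Kong et al. (1994). Cornebise et al. (2008) proved that at a given step of the auxiliary particle filter (APF) of Pitt and Shephard (1999), this statistic and the entropy of the weights converge to a chi-square distance and a Kullback–Leibler divergence as $N\to\infty$. They used both as function-free criteria for adapting the proposal.

They also recorded two reservations. A finite sample can have even weights merely because it has not reached the region that matters. Moreover, good behaviour at each step need not give good behaviour over many steps. Behind both lies the question studied here: do the weights of one run, at the value of $N$ actually used, bound the error of that run?

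A first line of work gives *a priori* bounds; see Cérou et al. (2011), Marion et al. (2023), Golowich et al. (2026) and Del Moral and Gerber (2026). These depend on stability constants, density ratios or divergences from the smoothing distribution, which the user does not observe. Whiteley et al. (2016) and Huggins and Roy (2019) show that controlling an ESS controls the error, again up to constants of the model.

A second line uses the genealogy. Chan and Lai (2013) and Lee and Whiteley (2018) estimate the asymptotic variance from one run by grouping the particles according to their initial ancestor. These estimators are consistent as $N\to\infty$ in a fixed model. They do not tell the user whether $N$ is already large enough.

In general nothing can tell this. Chatterjee and Diaconis (2018, Section 2) show that the empirical variance is an unreliable diagnostic for importance sampling. They also give an example in which all observed weights are equal although half of the target has been missed. They propose the largest normalised weight as a diagnostic, support it asymptotically for certain Gibbs measures, and raise the question of its properties in sequential Monte Carlo.

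We answer the question above for log-concave models, a class that includes stochastic volatility, Poisson and logistic observations of a linear state. Our concern is the filter with resampling. There the particles interact, the normalisation is random, and mass can be lost at any step through the effect of later observations. The one-step criteria do not detect such losses, even in a scalar linear Gaussian model (Proposition 6.1). The same criteria, applied to ancestral families, do detect them (Theorem 4.1). We know of no earlier two-sided, finite-sample bound for a filter with resampling that is computed from the run and is free of model constants.

The proof uses the generating-function recursion of branching processes (Harris, 1963), negative association (Joag-Dev and Proschan, 1983), and logarithmic truncation in the style of Catoni (2012). Its geometric tools are the localisation lemma of Lovász and Simonovits (1993) and an inequality of Nazarov et al. (2003). The main new points are that the branching recursion preserves log-concavity, that it controls the interacting system from both sides, and that it obeys an isoperimetric inequality with no loss in the number of steps.

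Section 2 explains the argument. Sections 3 and 4 give the definitions and results, Section 5 treats adaptation, and Section 6 treats state space models. Proofs are in the appendix.

## 2. Informal presentation of the results

### 2.1. Families of particles

Call the descendants of one initial particle a *family*. The likelihood estimate is the sum of $N$ family weights. A particle of ordinary weight at time $k$ may have descendants that carry much of the weight at a later time $n$. The one-step criteria can overlook this, whereas the family weights at time $n$ record it.

Small family weights show that the mass found by the filter is well spread. It remains to rule out mass that no family has found.

### 2.2. Visible and hidden mass

Fix a resolution $1/\theta$. We define by backward recursion a function $h_k$ that measures, in units of $1/\theta$, the final contribution of a particle at time $k$. At every step, contributions above one unit are truncated. The posterior mass that survives all the truncations is
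$$A(\theta)=\text{posterior mean of }\ \prod_k(1+h_k)^{-1}.$$
We call it the *visible mass*. The proof has three parts.

1. The likelihood estimate is not much smaller than $A(\theta/2)$. If the families are small, it is not much larger than $A(\theta)$. Small families therefore force $A$ to be nearly constant between $\theta/2$ and $\theta$.
2. This means that few posterior paths have $\sum_kh_k$ of order one. Almost every path is either clearly visible or clearly hidden.
3. In a log-concave model, two such sets cannot both have substantial mass when the layer between them has so little. Hence the hidden mass is small.

The first part requires the earlier normalising constants to be correct within a factor of two. This is obtained by induction on time, which is why the test is applied at every step.

## 3. Notations and definitions

The state at step $k$ is $x_k\in\mathbb R^{d_k}$, and $x_{1:k}=(x_1,\dots,x_k)$. The model consists of nonnegative functions $l_k(x_{1:k})$, $1\le k\le T$. The observations are fixed and are absorbed into these functions.

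An APF is specified by *adjustment multipliers* $\Psi_k(x_{1:k-1})\ge0$, with $\Psi_1=\Psi_{T+1}=1$, and by *proposal densities* $r_k(x_{1:k})$, which are probability densities in $x_k$. Its *weight functions* $\Phi_k\ge0$ satisfy $l_k=\Psi_kr_k\Phi_k$. Put
$$G_k=\Phi_k\Psi_{k+1},\qquad R_kf(x_{1:k-1})=\int r_k(x_{1:k})f(x_{1:k})\,dx_k,$$
and define probability densities $p_n$ and constants $Z_n$ by
$$Z_n\,p_n=\prod_{k\le n}r_kG_k=\Psi_{n+1}\prod_{k\le n}l_k .$$
We assume $0<Z_n<\infty$ for $n\le T$, and write $p_n(f)$ for integrals. In a state space model, $Z_T$ is the likelihood and $p_T$ is the joint smoothing distribution.

**Algorithm 3.1 (APF with ancestral labels).** Let $N\ge2$.

1. Draw $\xi_1^1,\dots,\xi_1^N$ independently from $r_1$, and set $E_1^i=i$.
2. For $k=2,\dots,T$, independently for each $i$, draw an index $I$ with probabilities proportional to $G_{k-1}(\xi_{k-1}^I)$. Extend the path $\xi_{k-1}^I$ by a draw from $r_k$ to obtain $\xi_k^i$, and set $E_k^i=E_{k-1}^I$.

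The estimates are
$$\hat Z_n=\prod_{k\le n}\frac1N\sum_iG_k(\xi_k^i),\qquad \hat p_n(f)=\frac{\sum_iG_n(\xi_n^i)f(\xi_n^i)}{\sum_iG_n(\xi_n^i)} .$$
If all weights vanish, the run stops and all later $\hat Z_n$ are zero. When $\hat Z_n>0$, the share of family $j$ is
$$s_n^j=\sum_{i:E_n^i=j}G_n(\xi_n^i)\Big/\sum_iG_n(\xi_n^i).$$
The *ancestral ESS* and the *ancestral entropy criterion* are
$$\mathrm{ESS}_n=\Big(\sum_j(s_n^j)^2\Big)^{-1},\qquad \mathcal E_n=\sum_js_n^j\log(Ns_n^j).$$
Thus $N/\mathrm{ESS}_n-1$ and $\mathcal E_n$ are the two criteria of Cornebise et al. (2008), evaluated on the family weights. Each costs $O(N)$ operations per step.

## 4. Theoretical results

Log-concavity is always understood jointly in all arguments, and log-concave functions may vanish. We use either of the following assumptions.

**(A1)** For every $k$, the functions $\Psi_kr_k$ and $\Phi_k$ are log-concave.

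**(A2)** For every $k$, $l_k$ is log-concave and $\Psi_k\equiv1$. The density $r_k$ is Gaussian, with mean affine in $x_{1:k-1}$ and a constant positive definite covariance.

Assumption (A2) imposes no relation between the proposal and the model. In particular the weights may have infinite variance.

**Definition 4.1.** Let $C>0$, $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$. Choose one of the following two conditions before the run. Step $n$ *passes the $(\varepsilon,\delta)$-test* if $\hat Z_n>0$ and the chosen condition holds:

(i) $\displaystyle \mathrm{ESS}_n\ \ge\ C\Big(\frac{\log N}{\varepsilon\log(1/\varepsilon)}\Big)^2\log\frac8\delta$;

(ii) $\displaystyle \mathcal E_n+1\le\frac{\varepsilon}{C}\log N$ and $\displaystyle C\log\frac8\delta\le\varepsilon N^{1/4}$.

A run is *$(\varepsilon,\delta)$-certified* if every step $n<T$ passes the $(1/2,\delta/T)$-test and step $T$ passes the $(\varepsilon,\delta)$-test.

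**Theorem 4.1.** *There is a universal constant $C$ with the following property. Assume (A1) or (A2). For all $N\ge2$, $T\ge1$, $\varepsilon\in(0,1/2]$, $\delta\in(0,1)$ and every measurable function $f$ of the path with values in $[0,1]$,*
$$\mathbb P\Big(\text{the run is }(\varepsilon,\delta)\text{-certified and }\max\Big\{\Big|\frac{\hat Z_T}{Z_T}-1\Big|,\ |\hat p_T(f)-p_T(f)|\Big\}>\varepsilon\Big)\le\delta .$$

For $\varepsilon=N^{-a}$, the final threshold in (i) is $Ca^{-2}\varepsilon^{-2}\log(8/\delta)$. This is the order of the sample size in Hoeffding's inequality for independent draws from $p_T$. In this precise sense the ancestral ESS counts equivalent independent samples. Since $\mathrm{ESS}_n\ge1/\max_js_n^j$, the theorem also validates the diagnostic of Chatterjee and Diaconis (2018), applied to families.

The next result shows that a large ancestral ESS is necessary for function-free accuracy, in any model.

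**Proposition 4.1.** *Without (A1) or (A2),*
$$\sup_{0\le f\le1}\mathbb E\big[(\hat p_T(f)-p_T(f))^2;\ \hat Z_T>0\big]\ \ge\ \tfrac14\,\mathbb E\big[\mathrm{ESS}_T^{-1};\ \hat Z_T>0\big].$$

The logarithmic factors in the final threshold are needed as well.

**Proposition 4.2.** *Let $N^{-1/24}\le\varepsilon\le1/8$ and $4\le\log(1/\delta)\le4\sqrt N$. There is a model satisfying (A1), with $T=1$, in which*
$$\mathbb P\Big(\mathrm{ESS}_T\ge\frac1{5000}\Big(\frac{\log N}{\varepsilon\log(1/\varepsilon)}\Big)^2\log\frac1\delta,\quad \frac{\hat Z_T}{Z_T}<1-\varepsilon\Big)>\delta .$$

**Remark 4.1.** For positive bounded weights, Theorem 4 of Lee and Whiteley (2018) gives
$$\mathbb E\big[(\hat Z_n/Z_n)^2/\mathrm{ESS}_n\big]=\mathrm{Var}(\hat Z_n/Z_n)+1-(1-1/N)^n .$$
It also gives $N/\mathrm{ESS}_n\to\sigma_n^2+n$ in probability, where $\sigma_n^2$ is the asymptotic variance of $\sqrt N\hat Z_n/Z_n$. So the chi-square test is passed for large $N$. When the relative variance is of order $n/N$, the ancestral ESS is of order $N/n$.

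**Remark 4.2.** The theorem has three limitations. The proof gives $C=2\cdot10^{16}$, so it establishes the form of the test and does not calibrate it for practical use. The test concerns the likelihood and whole paths, and it is of no use when $T$ exceeds $N$. Finally, some condition on the proposal beyond log-concavity is needed. For example, take $l_1=\mathbb 1_{[0,100]}$ and $r_1(x)\propto e^{-K\,\mathrm{dist}(x,[0,1])}$. For large $K$, all particles fall in $[0,1]$ with high probability and then have equal weights.

## 5. Adaptive importance sampling

If the proposals are adapted on an independent pilot run, Theorem 4.1 applies conditionally on that run. The algorithms of Cornebise et al. (2008, Section 5) instead choose the proposal from the current particles. One of them even uses the same noise variables to choose the proposal and to move the particles. Because the test depends on $\delta$ only logarithmically, both can be accommodated.

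Call $\vartheta=(\Psi_k,r_k)_{k\le T}$ a *design*. The targets $Z_T$ and $p_T$ do not depend on it.

**Corollary 5.1.** *Consider countably many designs, each satisfying (A1) or (A2), and weights $w(\vartheta)>0$ with $\sum w(\vartheta)\le1$. Realise their filters on one probability space, with any dependence. Fix $\varepsilon,\delta,f$. With probability at least $1-\delta$, every design whose run is $(\varepsilon,\delta w(\vartheta))$-certified has both errors of Theorem 4.1 at most $\varepsilon$.*

*Proof.* Apply Theorem 4.1 to each design and add the probabilities. ∎

An adaptive run coincides with the nonadaptive run of the design it ends up selecting, driven by the same random numbers. The corollary therefore covers any selection rule. If one of $K$ Gaussian kernels as in (A2) is selected at each step, the price is to add $T\log K$ to the terms $\log(8/\delta)$ and $\log(8T/\delta)$.

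The same argument gives a stopping rule of the kind suggested by Lee and Whiteley (2018, Section 6.2). Run the filter with $N=2^i$ and confidence parameter $\delta/(i(i+1))$ for $i=1,2,\dots$, and return the first certified run. The probability of returning an estimate with error above $\varepsilon$ is at most $\delta$.

## 6. Application to state space models

Consider
$$X_k=M_kX_{k-1}+W_k,\qquad Y_k\mid X_k\sim g_k(X_k,\cdot),\tag{6.1}$$
where $X_1$ and the independent noises $W_k$ have log-concave densities, and each $x\mapsto g_k(x,y_k)$ is log-concave. Here $l_k$ is the transition density times $g_k(x_k,y_k)$.

**Corollary 6.1.** *In model (6.1), for every observation record such that $0<Z_n<\infty$ for all $n\le T$, Theorem 4.1 applies to:*

(i) *the bootstrap filter of Gordon et al. (1993);*

(ii) *the fully adapted filter, in which $\Psi_k=\int l_k\,dx_k$ and $r_k=l_k/\Psi_k$ for $k\ge2$, and $r_1\propto l_1$;*

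(iii) *every filter with $\Psi_k\equiv1$ and proposals $\mathcal N(D_kx_{k-1}+c_k,\Sigma_k)$, where $D_k$, $c_k$ and $\Sigma_k\succ0$ may depend on the whole record.*

*Proof.* In (i), $\Psi_kr_k$ is the transition density and $\Phi_k=g_k$. In (ii), $\Psi_kr_k$ is proportional to $l_k$ and $\Phi_k$ is constant. Both satisfy (A1), and (iii) satisfies (A2). ∎

The matrices $M_k$ need not be stable. The record need not come from the model, and it may contain arbitrary outliers. Examples include Laplace or Gaussian observation noise, Poisson counts with logarithmic link, logistic and probit responses, and the stochastic volatility likelihood $\exp(-x/2-y^2e^{-x}/2)$. The ARCH example of Cornebise et al. (2008) is not log-concave and is not covered.

The ordinary ESS has been seen to remain high while a filter fails; see, for instance, Magland (2026, Appendix B). The following result shows that the genealogy cannot be omitted from Theorem 4.1.

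**Proposition 6.1.** *For every $N$ and every $\gamma\in(0,1)$ there are a scalar linear Gaussian model, an observation record and a half-line $I$ with the following property. The filtering probability of $X_T\in I$ exceeds $1-\gamma$. Yet, with probability at least $1-\gamma$, the bootstrap filter estimates it by $0$, while the squared coefficient of variation and the entropy criterion of the ordinary weights are at most $\gamma$ at every step.*

## Appendix A. Proofs

### A.1. Proof of Theorem 4.1

We use three published results. Lebesgue measure on the line is denoted by $|\cdot|$.

**(P)** (Prékopa, 1973.) Integrating out some variables of a log-concave function gives a log-concave function.

**(LS)** (Lovász and Simonovits, 1993; see also Kannan et al., 1995, Theorem 2.1.) Let $u_1,u_2$ be lower semicontinuous integrable functions on $\mathbb R^m$ with positive integrals. Then there are an affine map $x:[0,1]\to\mathbb R^m$ and an affine function $\ell\ge0$ on $[0,1]$ such that $\int_0^1\ell(t)^{m-1}u_i(x(t))\,dt>0$ for $i=1,2$.

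**(NSV)** (Nazarov et al., 2003, the one-dimensional lemma of Section 1.) Let $\nu$ be a probability measure with a positive log-concave density on an open interval $I$. Let $S,S^*\subset I$ be disjoint measurable sets and let $0<\tau<1$. Suppose that $|S\cap J|\le(1-\tau)|J|$ for every interval $J\subset I$ with an endpoint in $S^*$. Then $\nu(S^*)\le(1-\nu(S))^{1/(1-\tau)}$.

Dividing $l_k$ and $\Phi_k$ by $Z_k/Z_{k-1}$, with $Z_0=1$, changes neither the particles nor the assumptions. **We therefore assume that $Z_k=1$ for all $k$.** Then $p_{k-1}r_k$ is a probability density and $p_k=p_{k-1}r_kG_k$, where $p_0=1$.

Fix $n\le T$ and let $\psi(u)=u/(1+u)$. For $\theta>0$ define
$$h_n=\frac\theta NG_n,\qquad h_k=G_k\,R_{k+1}\psi(h_{k+1})\quad(k<n),\qquad \Lambda(\theta)=N\,R_1\psi(h_1),\tag{A.1}$$
and
$$U_\theta=\prod_{k\le n}(1+h_k)^{-1},\qquad A(\theta)=p_n(U_\theta).$$
Each $h_k$ is nondecreasing in $\theta$, so $A$ is nonincreasing. Five lemmas precede the proof of the theorem.

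**Lemma A.1.**

(i) *$\Lambda(\theta)=\theta A(\theta)$. The marginal of $U_\theta p_n$ on $x_{1:k}$ is at most $(N/\theta)\,p_{k-1}r_k\psi(h_k)$.*

(ii) *$\Lambda$ is continuous, $\Lambda(0+)=0$, and $p_n[U_\theta(1-U_\theta)]\le2[A(\theta/2)-A(\theta)]$.*

(iii) *$\Lambda(\theta)\le N/n$.*

*Proof.* Integrate out $x_n,x_{n-1},\dots$ in turn, using (A.1). The marginal of $(\theta/N)U_\theta p_n$ on $x_{1:k}$ is found to be
$$p_{k-1}r_k\,\psi(h_k)\prod_{j<k}(1+h_j)^{-1}.$$
This proves (i).

Iterating the identity $\psi(u)-\psi(v)=(u-v)/[(1+u)(1+v)]$ in (A.1) gives
$$\Lambda(\theta)-\Lambda(\theta')=(\theta-\theta')\,p_n(U_\theta U_{\theta'}).$$
So $\Lambda$ is Lipschitz, and $\Lambda(\theta)\le\theta$ by (i). Taking $\theta'=\theta/2$ yields
$$A(\theta/2)-A(\theta)=p_n[U_\theta(1-U_{\theta/2})].$$
Since $\psi(u/2)\ge\psi(u)/2$, halving $\theta$ reduces each $h_k$ by at most a factor of two. As $(1+u/2)^2\ge1+u$, it follows that $U_{\theta/2}\le\sqrt{U_\theta}$. Hence $1-U_{\theta/2}\ge(1-U_\theta)/2$, which proves (ii).

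Let $u_k=\int p_{k-1}r_k\psi(h_k)$. Jensen's inequality gives $u_k\le\psi(u_{k+1})$ for $k<n$, and $u_n\le1$. Hence $u_1\le1/n$, which is (iii). ∎

Define the family weights
$$F^j(f)=\frac{\hat Z_{n-1}}N\sum_{i:E_n^i=j}G_n(\xi_n^i)f(\xi_n^i),\qquad F^j=F^j(1)=\hat Z_ns_n^j,$$
with $\hat Z_0=1$. Let
$$B_n=\{1/2\le\hat Z_k\le2\ \text{ for all }k<n\},\qquad \chi(u)=\log(2-e^{-u}).$$

**Lemma A.2.** *Let $n\le N$, $\theta>0$, $L>0$ and $0\le f\le1$. Each of the following events has probability at most $e^{-L}$:*

(a) $B_n\cap\{\theta\hat Z_n\le\Lambda(\theta)-2L\}$;

(b) $B_n\cap\{\sum_j\chi(4\theta F^j)\ge4\Lambda(\theta)+8+L\}$;

(c) $\{\sum_j\log(1+\theta F^j(f))\ge\theta p_n(f)+L\}$.

*Proof.* Let $\mathcal F_k$ be the history up to step $k$, and put $m_k=\hat Z_{k-1}$. Define
$$V_k^j=m_k\sum_{i:E_k^i=j}h_k(\xi_k^i),\qquad V_k=\sum_jV_k^j,$$
with value zero after extinction. Then $V_n^j=\theta F^j$.

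For $k\ge2$, given $\mathcal F_{k-1}$, the pairs $(E_k^i,\xi_k^i)$ are independent with a common law. Write $\pi_k^j(u)$ for the conditional mean of $\mathbb 1\{E_k^1=j\}u(\xi_k^1)$. Since $Nm_k=m_{k-1}\sum_iG_{k-1}(\xi_{k-1}^i)$, (A.1) gives
$$Nm_k\,\pi_k^j(\psi(h_k))=V_{k-1}^j.\tag{A.2}$$

*Event (a).* For $m\le2$ we have $1-e^{-mh/2}\ge\psi(mh/2)\ge(m/2)\psi(h)$. Therefore, on $B_k\in\mathcal F_{k-1}$,
$$\mathbb E[e^{-V_k/2}\mid\mathcal F_{k-1}]=\Big(1-\sum_j\pi_k^j(1-e^{-m_kh_k/2})\Big)^N\le e^{-V_{k-1}/2}.$$
In the same way $\mathbb Ee^{-V_1/2}\le e^{-\Lambda(\theta)/2}$. Hence $\mathbb E[e^{-\theta\hat Z_n/2};B_n]\le e^{-\Lambda(\theta)/2}$, and Markov's inequality gives the bound.

*A product inequality.* Let $Y$ be a nonnegative random vector with at most one nonzero coordinate, and let $w_j$ be positive nondecreasing functions. Then
$$\prod_jw_j(Y_j)=\prod_jw_j(0)\cdot\Big[1+\sum_j\Big(\frac{w_j(Y_j)}{w_j(0)}-1\Big)\Big].$$
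The terms of the sum are nonnegative, so $\mathbb E\prod_jw_j(Y_j)\le\prod_j\mathbb Ew_j(Y_j)$. Integrating out one summand at a time extends this inequality to sums of independent vectors of this type. In particular,
$$\mathbb E\Big[\prod_jw_j(V_k^j)\,\Big|\,\mathcal F_{k-1}\Big]\le\prod_j\mathbb E[w_j(V_k^j)\mid\mathcal F_{k-1}].\tag{A.3}$$

*Event (b).* For $m\ge1/2$, the bound $1-e^{-u}\le u/(1+u/2)$ gives $1-e^{-4mh}\le4m\psi(h)$. By (A.2), on $B_k$,
$$a_j:=N\pi_k^j(1-e^{-4m_kh_k})\le4V_{k-1}^j .$$
For $0\le a\le N$ we have $(1-a/N)^N\ge e^{-a}(1-a^2/N)$ and $a^2\le e^a-1$. Thus
$$\mathbb E[1-e^{-4V_k^j}\mid\mathcal F_{k-1}]=1-(1-a_j/N)^N\le(1+1/N)(1-e^{-4V_{k-1}^j}).$$
Put
$$\Pi_k=\prod_j\big[1+(1+1/N)^{n-k}(1-e^{-4V_k^j})\big].$$
By (A.3), $\mathbb E[\Pi_k\mid\mathcal F_{k-1}]\le\Pi_{k-1}$ on $B_k$. At step one the families are independent single particles, so
$$\mathbb E\Pi_1\le\exp\{4e^{n/N}\Lambda(\theta)\}\le\exp\{4\Lambda(\theta)+8\}.$$
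Here we used $e^{n/N}\le1+2n/N$ and Lemma A.1(iii). Since $\log\Pi_n=\sum_j\chi(4\theta F^j)$, Markov's inequality gives the bound.

*Event (c).* Replace $\psi$ by the identity and $h_n$ by $\theta G_nf/N$ in (A.1). Then (A.2) says that each $V_k^j$ is a martingale. By (A.3),
$$\mathbb E\prod_j(1+\theta F^j(f))\le(1+\theta p_n(f)/N)^N\le e^{\theta p_n(f)}.$$
Markov's inequality completes the proof. ∎

The next lemma is the geometric step. Its constants do not depend on the dimension $m$ or on the number $n$ of functions.

**Lemma A.3.** *Let $p$ be a log-concave probability density on $\mathbb R^m$, and let $\Omega$ be the interior of $\{p>0\}$. For $k\le n$, let $Q_k$ be a convex polynomial of degree at most two. Let $h_k,g_k$ be positive functions on $\Omega$ such that*
$$\log h_k-Q_k\quad\text{and}\quad\log(p/g_k)+Q_k\quad\text{are concave.}$$
*Let $\rho\ge1$, $\tau=1/(145\rho)$ and $H=\sum_kh_k$, and define subsets of $\Omega$ by*
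$$S_1=\{H<e^{-1}\}\cap\bigcap_k\{h_k>e^{-\rho},\ |\log g_k|<\rho\},\qquad S_2=\{H>1\}.$$
*Then*
$$p(S_2)\le\big[1-(1-e^{-\rho})\,p(S_1)\big]^{1+\tau}.\tag{A.4}$$

*Proof. Reduction to a segment.* The functions $p,h_k,g_k$ are continuous on $\Omega$, so $S_1$ and $S_2$ are open. Suppose that (A.4) fails. Then there are $0<\alpha_i<p(S_i)$ with $\alpha_2>[1-(1-e^{-\rho})\alpha_1]^{1+\tau}$.

Take the upper semicontinuous version of $p$, and apply (LS) to $u_i=(\mathbb 1_{S_i}-\alpha_i)p$. We obtain a probability measure $\nu$, with log-concave density proportional to $\ell(t)^{m-1}p(x(t))$, such that $\nu(S_i)>\alpha_i$. Here and below, sets and functions are identified with their pullbacks to the segment. Since the segment meets $\Omega$, the measure $\nu$ is carried by the open interval $I=\{t\in(0,1):x(t)\in\Omega\}$. To reach a contradiction it suffices to prove (A.4) for $\nu$.

Let $v^2\ge0$ be the largest coefficient of $t^2$ among the polynomials $Q_k(x(t))$.

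*Trimming $S_1$.* We construct $S\subset S_1$ such that
$$\nu(S)\ge(1-e^{-\rho})\nu(S_1),\qquad v|S|\le6\sqrt\rho.\tag{A.5}$$
If $v|S_1|\le6\sqrt\rho$, take $S=S_1$. Otherwise choose an index $k$ attaining $v^2$, and write the density of $\nu$ as $g_ke^{\sigma}$. Then $\sigma(t)+v^2t^2$ is concave.

On each of the at most two intervals where $\sigma$ is monotone, we have $|\sigma(t)-\sigma(t')|\ge v^2(t-t')^2$. Consequently, for all $y$ and all $u>0$,
$$|\{y<\sigma\le y+u\}|\le\frac{2\sqrt u}v,\qquad \int_{\{\sigma\le y\}}e^\sigma\le e^y\int_0^\infty e^{-u}\frac{2\sqrt u}v\,du=\frac{\sqrt\pi\,e^y}v .$$
Choose $y$ so that $S=S_1\cap\{\sigma>y\}$ has length $6\sqrt\rho/v$. This is possible because the level sets of $\sigma$ are null. A part of $S$ of length at least $(6-2\sqrt3)\sqrt\rho/v$ has $\sigma>y+3\rho$. Since $|\log g_k|<\rho$ on $S_1$,
$$\nu(S)\ge(6-2\sqrt3)\,\frac{e^{y+2\rho}}v,\qquad \nu(S_1\setminus S)\le\sqrt\pi\,\frac{e^{y+\rho}}v\le e^{-\rho}\nu(S).$$
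This proves (A.5).

*Density of $S$ near $S_2$.* Let $J\subset I$ be an interval with an endpoint $t_0\in S_2$. If $v|J|\ge12\sqrt\rho$, then $|S\cap J|\le|J|/2$ by (A.5).

Otherwise, take $t_1\in S_1\cap J$ and $0\le u\le\tau$. The concavity of $\log h_k-Q_k$ gives, for every $k$,
$$h_k\big((1-u)t_0+ut_1\big)\ge h_k(t_0)^{1-u}h_k(t_1)^ue^{-uv^2|J|^2}\ge\min\{1,h_k(t_0)\}\,e^{-145\rho u}.$$
Now $\sum_k\min\{1,h_k(t_0)\}\ge1$, because $H(t_0)>1$. So $H\ge e^{-1}$ at this point, which therefore lies outside $S_1$.

Let $z\le|J|$ be the supremum of $|t_1-t_0|$ over $t_1\in S_1\cap J$. We have shown that all points of $S_1\cap J$ lie at distance between $\tau z$ and $z$ from $t_0$. Hence $|S\cap J|\le(1-\tau)|J|$ in both cases.

By (NSV), $\nu(S_2)\le(1-\nu(S))^{1+\tau}$. Together with (A.5), this is (A.4) for $\nu$. ∎

**Lemma A.4.** *Assume (A1) or (A2). Let $n\le N$, $1/N\le\varepsilon\le1/2$ and $\Lambda(\theta)\ge1$. If*
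$$\eta:=\frac{A(\theta/2)-A(\theta)}{A(\theta)}+\frac1N\ \le\ 10^{-6}\,\frac{\varepsilon\log(1/\varepsilon)}{\log N},$$
*then $A(\theta)\ge1-3\varepsilon/4$.*

*Proof. The hypotheses of Lemma A.3.* Put $K_k=\Psi_kr_k$. Take $Q_k=0$ under (A1) and $Q_k=-\log r_k$ under (A2). In both cases $K_k$, $l_k$ and $\Phi_ke^{-Q_k}$ are log-concave. So is $\Psi_{n+1}$, which equals $1$ or $\int K_{n+1}\,dx_{n+1}$. Hence $p:=p_n$ is log-concave.

Write $h_k=\Phi_kb_k$, where
$$b_n=\theta\Psi_{n+1}/N,\qquad b_{k-1}=\int K_k\psi(h_k)\,dx_k .$$
Suppose that $b_k$ is log-concave. Then so is $K_kh_k=l_kb_k$. A sum of log-convex functions is log-convex, so
$$K_k\psi(h_k)=\Big(\frac1{K_k}+\frac1{K_kh_k}\Big)^{-1}$$
is log-concave, with the usual conventions at zeros. By (P), so is $b_{k-1}$. Thus every $h_ke^{-Q_k}$ is log-concave.

All the $r_k$ and $G_k$ are positive on the open set $\Omega$. Backward induction in (A.1) shows that the $h_k$ are positive there too.

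Under (A1), take $g_k=1$. Under (A2), take $g_k=G_k$ for $k<n$ and $g_n=h_n$. In the latter case $g_k\ge h_k$, and $p/g_k$ is proportional to $e^{-Q_k}\prod_{j\ne k}l_j$. So Lemma A.3 applies. We use it with $\rho=\log(2N^3)\le4\log N$.

*The remaining set is small.* Write $U=U_\theta$ and $A=A(\theta)$. Let $D=p[U(1-U)]$ and $S_3=\Omega\setminus(S_1\cup S_2)$. By Lemma A.1(ii), $D\le2(\eta-1/N)A$. We also have
$$e^{-H}\le U\le(1+H)^{-1}.$$
A point of $S_3$ has $H\le1$, hence $U\ge e^{-1}$. It satisfies at least one of the following:

- $H\ge e^{-1}$, in which case $U(1-U)\ge1/11$;
- $h_k\le e^{-\rho}$ for some $k$;
- $G_k\ge e^\rho$ for some $k<n$.

By Lemma A.1(i), each set $\{h_k\le e^{-\rho}\}$ has mass at most $Ne^{-\rho}/\theta$ under $Up$. The same holds for each set $\{G_k\ge e^\rho\}$, by Markov's inequality, because $\psi\le1$ and $\int p_{k-1}r_kG_k=1$. The total is at most $1/(N\theta)$, which is at most $A/N$ since $\theta A\ge1$. Therefore
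$$p(S_3)\le11D+eA/N\le22\eta A .$$
On $S_1$ we have $U\ge1/2$, and on $S_2$ we have $U\le1/2$. It follows that
$$-2D\le A-p(S_1)\le2D+p(S_3).$$

*Conclusion.* Note that $\eta\le10^{-6}\varepsilon$. Put $b=1-(1-e^{-\rho})p(S_1)$. The last two displays give $p(S_1)\le2A$, and hence $e^{-\rho}p(S_1)\le\eta A$. They then give
$$b-p(S_2)\le23\eta A,\qquad 1-b\ge(1-27\eta)A\ge A/2,\qquad 1-A\le b+4\eta .$$
Lemma A.3 states that $p(S_2)\le b^{1+\tau}$. So
$$\frac{b-b^{1+\tau}}{1-b}\le46\eta .$$
The left side is increasing in $b$, by the convexity of $b^{1+\tau}$. If $b\ge\varepsilon/2$, it would be at least
$$\frac\varepsilon2(1-\varepsilon^\tau)\ge\frac{\tau\varepsilon\log(1/\varepsilon)}4\ge\frac{\varepsilon\log(1/\varepsilon)}{2320\log N},$$
where we used $\tau\log(1/\varepsilon)\le1$. This contradicts the hypothesis on $\eta$. Hence $b<\varepsilon/2$, and $1-A\le3\varepsilon/4$. ∎

**Lemma A.5.** *Assume (A1) or (A2). Let $n\le N$, $1/N\le\varepsilon\le1/2$, $L\ge1$, $0<\lambda\le N$ and $\kappa>0$, and let $J\ge1$ be an integer. Suppose that*
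$$2^JL\le\kappa\lambda,\qquad \kappa\le10^{-8}\,\varepsilon\,\min\Big\{1,\frac{J\log(1/\varepsilon)}{\log N}\Big\}.\tag{A.6}$$
*Define*
$$P_n=\Big\{\hat Z_n>0,\ \ \sum_js_n^j\min\{1,\lambda s_n^j\}\le\kappa\Big\}.$$
*Outside an event of probability $2e^{-L}$, the occurrence of $B_n\cap P_n$ implies $n<N$ and $|\hat Z_n-1|\le4\varepsilon/5$. For a given $0\le f\le1$, outside a further event of probability $2e^{-L}$, it also implies $|\hat p_n(f)-p_n(f)|\le\varepsilon$.*

*Proof.* The function $\chi$ is increasing, with $\chi(0)=0$, $\chi'(0)=1$ and $\chi''\ge-2$. Hence $\chi(u)\ge u(1-\min\{1,u\})$. On $P_n$ this gives
$$\sum_j\chi(4ys_n^j)\ge4y(1-8\kappa)\qquad(0\le y\le2\lambda).\tag{A.7}$$
By (A.6), $4\lambda+8+L\le(4+5\kappa)\lambda$. At $y=2\lambda$, the right side of (A.7) exceeds this number.

*First case: $\Lambda(\theta)\le\lambda$ for all $\theta$.* The events
$$B_n\cap\Big\{\sum_j\chi(4\theta F^j)\ge4\lambda+8+L\Big\}$$
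increase with $\theta$, and each has probability at most $e^{-L}$ by Lemma A.2(b). Their union contains $B_n\cap P_n$, as one sees by taking $\theta=2\lambda/\hat Z_n$. So $B_n\cap P_n$ can itself be taken as the exceptional event.

*Second case.* Otherwise there is a deterministic $\theta$ with $\Lambda(\theta)=\lambda$. Since $\lambda>1$, Lemma A.1(iii) gives $n<N$. Discard event (b) of Lemma A.2 at $\theta$, and event (a) at $\theta/2^J$. Work on the rest of $B_n\cap P_n$, and put $y=\theta\hat Z_n$.

We have $\sum_j\chi(4ys_n^j)<(4+5\kappa)\lambda$. By monotonicity and (A.7), first $y<2\lambda$, and then $y\le(1+18\kappa)\lambda$. Since (a) does not occur,
$$y\ge\theta A(\theta/2^J)-2^{J+1}L\ge\theta A(\theta/2^J)-2\kappa\lambda .$$
Dividing by $\theta$ and using $\lambda=\theta A(\theta)$, we obtain
$$A(\theta/2^J)-2\kappa A(\theta)\le\hat Z_n\le(1+18\kappa)A(\theta).\tag{A.8}$$
In particular $A(\theta/2^J)-A(\theta)\le20\kappa A(\theta)$. So for some $\theta'=\theta/2^i$ with $0\le i<J$,
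$$A(\theta'/2)-A(\theta')\le20\kappa A(\theta')/J .$$
Moreover $\Lambda(\theta')\ge\lambda/2^J\ge1$ and $1/N\le1/\lambda\le\kappa/J$. Lemma A.4 therefore applies at $\theta'$, with $\eta\le21\kappa/J$, and gives $A(\theta')\ge1-3\varepsilon/4$. Since $A$ is nonincreasing and at most one, (A.8) yields
$$1-3\varepsilon/4-2\kappa\le\hat Z_n\le1+18\kappa .$$
This proves the first claim.

*Test functions.* Discard also event (c) of Lemma A.2, with $\theta$ replaced by $\lambda$, for both $f$ and $1-f$. We have $\log(1+u)\ge u-u\min\{1,u\}$ and $F^j(f)\le2s_n^j$. Hence
$$\hat Z_n\hat p_n(f)=\sum_jF^j(f)\le p_n(f)+4\kappa+L/\lambda\le p_n(f)+5\kappa .$$
It follows that $\hat p_n(f)-p_n(f)\le|\hat Z_n-1|+5\kappa\le\varepsilon$. The same bound for $1-f$ completes the proof. ∎

*Proof of Theorem 4.1.* Let $C=2\cdot10^{16}$. We first show that passing an $(\varepsilon,\delta)$-test implies $P_n$, for deterministic parameters satisfying the hypotheses of Lemma A.5 with $L=\log(8/\delta)$. We may assume that the test can be passed. In either form this forces $\varepsilon\ge1/N$; in form (i), use $\mathrm{ESS}_n\le N$ and $\varepsilon\log^2(1/\varepsilon)\le1$.

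For form (i), take
$$J=1,\qquad \kappa=10^{-8}\,\frac{\varepsilon\log(1/\varepsilon)}{\log N},\qquad \lambda=\frac{2L}\kappa .$$
The test reads $\mathrm{ESS}_n\ge\lambda/\kappa$. So $\lambda\le N$, and $\sum_js_n^j\min\{1,\lambda s_n^j\}\le\lambda/\mathrm{ESS}_n\le\kappa$.

For form (ii), take
$$J=\lceil\tfrac14\log_2N\rceil,\qquad \kappa=10^{-8}\varepsilon/4,\qquad \lambda=\sqrt N .$$
Condition (A.6) follows from $2^J\le2N^{1/4}$, $J\log(1/\varepsilon)\ge\frac14\log N$ and $CL\le\varepsilon N^{1/4}$. The negative terms in $\mathcal E_n$ sum to at least $-1/e$. So the shares exceeding $N^{-3/4}$ total at most $4(\mathcal E_n+1)/\log N$. Every other share has $\lambda s_n^j\le N^{-1/4}\le4/\log N$. Thus
$$\sum_js_n^j\min\{1,\lambda s_n^j\}\le\frac{8(\mathcal E_n+1)}{\log N}\le\frac{8\varepsilon}C\le\kappa .$$

Now apply the first claim of Lemma A.5 at each step $n<T$ with $n\le N$, with parameters $(1/2,\delta/T)$. If $T\le N$, apply both claims at step $T$ with parameters $(\varepsilon,\delta)$. The exceptional events have total probability at most $\delta/4+\delta/2$.

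Consider a certified run outside these events. The event $B_1$ always holds. If $n<T$, $n\le N$ and $B_n$ holds, the lemma gives $n+1\le N$ and $B_{n+1}$. By induction, $T\le N$ and $B_T$ holds. The lemma at step $T$ then gives both error bounds. ∎

### A.2. Proof of Proposition 4.1

Partition $\mathbb R^{d_1}$ into cubes $c$. Let $f=\sum_c\zeta_c\mathbb 1\{x_1\in c\}$, where the $\zeta_c$ are independent fair Bernoulli variables, independent of the run. Since $\hat p_T$ and $p_T$ both have total mass one, the average over $\zeta$ of $(\hat p_T(f)-p_T(f))^2$ equals
$$\tfrac14\sum_c\big[\hat p_T(x_1\in c)-p_T(x_1\in c)\big]^2 .$$
The initial particles are almost surely distinct, and the first marginal of $p_T$ has a density. As the mesh tends to zero, the sum therefore converges to $\sum_j(s_T^j)^2$. Fatou's lemma gives the result. ∎

### A.3. Proof of Proposition 4.2

Let $L=\frac14\log(1/\delta)\in[1,\sqrt N]$, $M=\log(N/L)$ and $\beta=\log(1/(3\varepsilon))/M$. Then
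$$0<\beta\le\frac{2\log(1/\varepsilon)}{\log N}\le\frac1{12}.$$
On $[0,\infty)$, take $r_1(x)=e^{-x}$ and $\Phi_1(x)=\beta e^{(1-\beta)x}$. This model satisfies (A1), and $Z_1=1$.

All particles lie below $M$ with probability $(1-L/N)^N\ge e^{-2L}=\sqrt\delta$. Conditionally on this event, the weights are independent and identically distributed. Their mean and second moment satisfy
$$\mu=\frac{1-3\varepsilon}{1-L/N}\in[1-3\varepsilon,\,1-2\varepsilon],\qquad s\le\frac{\beta^2e^{(1-2\beta)M}}{(1-2\beta)(1-L/N)}\le\frac{18\beta^2\varepsilon^2N}{L}.$$
By Chebyshev's inequality, $|\hat Z_1-\mu|<\varepsilon$ with conditional probability at least $7/8$. By Markov's inequality, the squared weights sum to at most $4Ns$ with conditional probability at least $3/4$. When both hold, $1/2\le\hat Z_1<1-\varepsilon$ and
$$\mathrm{ESS}_1\ge\frac N{16s}\ge\frac L{288\beta^2\varepsilon^2}\ge\frac1{4608}\Big(\frac{\log N}{\varepsilon\log(1/\varepsilon)}\Big)^2\log\frac1\delta .$$
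This happens with probability at least $\sqrt\delta/2>\delta$. ∎

### A.4. Proof of Proposition 6.1

Let
$$X_1\sim\mathcal N(0,1),\qquad X_k=X_{k-1}+T^{-2}W_k,\qquad Y_k=X_k+\sqrt T\,V_k,$$
with independent standard normal noises. Let every observation equal $y$, and put $I=[y/4,\infty)$. Choose $y$ so large that $\mathcal N(y/2,1/2)(I)>1-\gamma$, and that the $N$ initial particles lie in $(1-y/4,\,y/4-1)$ with probability at least $1-\gamma/2$.

Now let $T\to\infty$. The sum of the absolute values of all particle increments has mean at most $N/T$. So for large $T$, with probability at least $1-\gamma$, all particles remain in $(-y/4,y/4)$ at all times. On that event the estimate of the probability of $I$ is zero. The log-weights at each step then differ by at most $y^2/T$, so both one-step criteria are uniformly at most $\gamma$ for large $T$.

The exact filter is Gaussian, say $\mathcal N(\mu_k,v_k)$. For $k\ge2$ the Kalman recursion reads
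$$v_k^{-1}=(v_{k-1}+T^{-4})^{-1}+T^{-1},\qquad y-\mu_k=(y-\mu_{k-1})\,\frac{v_k}{v_{k-1}+T^{-4}} .$$
Hence $v_T\to1/2$ and $\mu_T\to y/2$. The filtering probability of $I$ therefore exceeds $1-\gamma$ for large $T$. ∎
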